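# Learning Uniformly Stable, Norm-Bounded Gated Graph Neural Networks from Teams of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers based on Gated Graph Neural Networks (GGNNs) are trained on small teams and deployed on large ones. We show that incremental input-to-state stability (δISS) gives this extrapolation a worst-case guarantee. We consider GGNNs of arbitrary width, with bounded depth, filter length, input dimension, filter norms and output bias, that are exponentially δISS uniformly in the team. For adjacency or Laplacian supports of bounded weighted degree, we construct one set of $\mathrm{poly}(1/\varepsilon)$ experiments, each with $O(\log(1/\varepsilon))$ agents and time steps. Two such networks, started at rest, that agree on this set to within $\mathrm{poly}(\varepsilon)$ agree to within $\varepsilon$ for every team size, graph sequence, unit-bounded input and time. The team size is optimal up to a $\log\log(1/\varepsilon)$ factor, and polynomially many data are necessary. No team size suffices if the threshold 1 in the known δISS condition is replaced by any larger number. On bounded-degree graphs, also with normalized Laplacians, we further express the output of a large team, up to $\varepsilon$, through its own sub-teams of $O(\log(1/\varepsilon))$ agents. The results are asymptotic, and their constants are not practical.

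**Index Terms:** distributed control, graph neural network, incremental stability, size generalization.

## I. INTRODUCTION

A distributed controller is most useful when it keeps working as agents are added. Graph neural networks are attractive for this purpose, because the same weights can run on any communication graph. They have been trained to imitate expert controllers for robot swarms [1], and their gated recurrent version, the GGNN [2], gives each agent a memory.

Building on the analysis of gated recurrent units [3], Marino, Pacchierotti and Robuffo Giordano [4] found a condition on the weights that makes a GGNN δISS under time-varying graphs. They trained flocking controllers on at most 15 agents and tested them on up to 50. The networks satisfying the condition were more robust to changes of team size and communication range. However, δISS compares two trajectories of one network on one team. It does not say whether a network that imitates an expert on small teams will imitate it on large ones.

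Several theories address size generalization. Transferability results compare graphs close to a common limit object [5], [6], and a recent analysis of looped networks with contractive targets assumes that local errors transfer between sizes [7]. Without such a relation, a network can fail on local patterns absent from training [8]. General worst-case guarantees therefore train on a net of the whole space of local patterns [9], [10]. For a recurrent network, that net must resolve neighborhoods whose depth grows with the accuracy.

Closer to our approach, invariant polynomials of fixed degree are determined in low dimension [11], and polynomial sample complexity holds when exponential decay of the target is assumed [12]. Analytic systems can also be identified from a number of experiments proportional to their parameter count [13], but this requires exact data.

This work shows that, for norm-bounded GGNNs, uniform exponential δISS makes it unnecessary to see the deployment patterns at all. With weighted adjacency or Laplacian supports, polynomially many experiments on teams of logarithmic size determine the controller on all teams, robustly and independently of the width. To our knowledge, no guarantee of this kind was known for recurrent graph networks.

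The proofs use several existing ideas: Volterra approximation of systems with fading memory [14], tree homomorphism counts [15], Barvinok's interpolation method [16], [17], linked-cluster expansions [18], and stable extrapolation of analytic functions [19]. The new steps derive from δISS a tree expansion that is uniform in team, width and time, and recover its coefficients from small teams at only exponential cost.

Section II introduces the model. Section III gives the learning theorem, and Section IV the sub-team formula. Section V shows the limits of transfer, and Section VI concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

A graph signal $X$ has one row for each of $N$ agents, and $\|X\|$ is the largest modulus of its entries. For a support matrix $S$, $\|S\|_\infty$ is its largest absolute row sum. A graph filter is
$$H_S(X)=\sum_{k=0}^K S^kXH_k .$$
Its norm $\|H\|$ is the sum over $k$ of the largest absolute column sum of $H_k$.

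**Assumption 1.** The inputs lie in $[-1,1]^{N\times G}$. The supports belong to a set $\mathcal S$ of real square matrices with $\|S\|_\infty\le1$, closed under multiplication by numbers in $[0,1]$.

Any other uniform bound on the supports reduces to this one by rescaling the $H_k$. Under Assumption 1, $\|H_S(X)\|\le\|H\|\|X\|$.

In the **weighted setting**, $W=(w_{ij})$ ranges over the nonnegative matrices of all sizes with zero diagonal and row sums at most 1. One may take all of them, or only the symmetric ones. The support is either always $S=W$ or always $S=\frac12(\operatorname{diag}(W\mathbf 1)-W)$.

### A. Gated Graph Neural Network

Let $\sigma$ be the logistic function and $\circ$ the entrywise product. With $S=S(t)$, a layer with state $x$ and input $v$ is
$$
\begin{aligned}
\hat q&=\sigma\big(\hat A_S(x(t-1))+\hat B_S(v(t))+\hat b\big),\\
\tilde q&=\sigma\big(\tilde A_S(x(t-1))+\tilde B_S(v(t))+\tilde b\big),\\
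x(t)&=\tanh\big(\hat q\circ A_S(x(t-1))+\tilde q\circ B_S(v(t))+b\big).
\end{aligned}\tag{1}
$$
All agents share the biases. The first layer receives $u(t)$, and each further layer receives the new state of the preceding one. The output is $y(t)=Y_S(x^{\rm last}(t))+b_y$. We take one output per agent, since several outputs can be treated separately. From now on $x$ collects the $F$ hidden features of all layers, and we write $x(t)=f(x(t-1),S(t),u(t))$.

### B. Incremental Input State Stability

**Definition 1.** Fix $G,K,M,R,C$ and $\lambda\in(0,1)$. The class $\mathcal N$ consists of the GGNNs with $G$ input features, filter length at most $K$, at most $M$ layers, and all filter norms and $|b_y|$ at most $R$, such that
$$\|x(t)-x'(t)\|\le C\lambda^t\|x(0)-x'(0)\|\tag{2}$$
for any two trajectories in $[-1,1]^{N\times F}$ driven by the same admissible supports and inputs. The widths and the other biases are arbitrary.

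Since $f$ is Lipschitz in $(S,u)$, property (2) is exponential δISS with a gain independent of $N$. In our norms, the quantity in the stability condition of [4] is
$$\mathcal A_\delta=\sigma\big(\|\hat A\|+\|\hat B\|+\|\hat b\|\big)\|A\|+\tfrac14\|\hat A\|\|A\|+\tfrac14\|\tilde A\|\|B\|.$$
It bounds the Lipschitz constant of (1) in the state, while $R+R^2/2$ bounds the one in $v$. Suppose $\mathcal A_\delta\le\bar a<1$ in every layer. The layer errors then obey a triangular linear inequality with diagonal $\bar a$, so (2) holds with $\lambda=(1+\bar a)/2$ and $C=C(\bar a,M,R)$.

Constants depend only on $G,K,M,R,C,\lambda$ unless stated otherwise. The constant $c$ may change from line to line.

### C. Scenarios and Responses

By (2), an isolated agent with zero input has a unique equilibrium $x^*$, its *rest state*. A *scenario* $\omega$ is a team with a marked agent $o$ and an admissible sequence $(S(t),u(t))_{t\le0}$ that vanishes for $t\le-T$, for some *horizon* $T$. The *response* $\Phi(\omega)$ of a network $\Phi$ is $y_o(0)$ when all agents start at rest.

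By (2), the corresponding trajectory is the only solution on $t\le0$ with entries in $[-1,1]$. A different state at time $-T$ changes the output by at most $2RC\lambda^T$. For $z\in[0,1]$, we write $z\omega$ for the scenario $(zS,zu)$.

## III. LEARNING FROM SMALL TEAMS

This section uses the weighted setting. We first define the features and the experiments.

A *tree* $\tau$ is a finite rooted tree, taken up to isomorphism, with the following labels. Each edge $e$ has an integer *age* $a_e\ge0$. Each vertex carries a finite multiset of *marks* $(g,a)$, where $g\le G$ is an input feature and $a$ is an age. The *birth* of a vertex is the age of the edge to its parent, or 0 for the root. The marks of a vertex and the edges to its children must have ages at least its birth.

The *lag* of a vertex is the largest of these ages minus its birth, or 0 if there are none. Edges and marks are called *factors*. Let $d(\tau)$ be the number of factors and $\ell(\tau)$ the sum of the lags. Define
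$$m_\tau(\omega)=\sum_{\varphi}\ \prod_{e=(v,v')}w_{\varphi(v)\varphi(v')}(-a_e)\ \prod_{v}\ \prod_{(g,a)\text{ at }v}u_{\varphi(v),g}(-a),\tag{3}$$
where $v'$ is a child of $v$, and $\varphi$ runs over all maps from vertices to agents that send the root to $o$. Summing from the leaves gives $|m_\tau|\le1$.

A *tree polynomial* is a finite linear combination of the $m_\tau$. It is a distributed controller with finite memory, since it is computed by products, delays and exchanges between neighbors.

Let $n_{v,a}$ be the number of children of $v$ attached by an edge of age $a$. For a set $I$ of factors of $\tau$ and an amplitude $\eta\in[0,1]$, the *probe* $\omega(\tau,I,\eta)$ is the following scenario.

- Its agents are the vertices of $\tau$, and the root is marked.
- Each edge in $I$, of age $a$ and with parent $v$, is an undirected link of weight $\eta/(2n_{v,a})$ at time $-a$.
- Each mark $(g,a)$ in $I$ at $v$ adds $\eta/k$ to $u_{v,g}(-a)$, where $k$ is the multiplicity of this mark at $v$ in $\tau$.

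All other weights and inputs vanish. Probes are admissible, because the children of a vertex contribute at most $1/2$ to its row sum at each time, and so does its parent.

Let $\mathcal P_n$ be the set of probes with $d(\tau)+\ell(\tau)<n$ whose amplitude is a fraction with denominator at most $n$. They have at most $n$ agents and horizon $n$. The set $\mathcal P_n$ depends only on $n$ and $G$.

**Theorem 1.** *In the weighted setting, $|\mathcal P_n|\le(3G+12)^{2n}$, and there are constants $c,\alpha>0$ with the following property. For all $n\ge1$ and $\delta\ge0$, there is an explicit linear map from data on $\mathcal P_n$ to tree polynomials $\widehat\Phi$, computable in $e^{O(n)}$ arithmetic operations, such that*
$$\sup_\omega|\widehat\Phi(\omega)-\Phi(\omega)|\le c\,(\delta+e^{-n})^{\alpha}\tag{4}$$
*whenever $\Phi\in\mathcal N$ and the data are within $\delta$ of its responses on $\mathcal P_n$. The supremum is over all team sizes, horizons, and admissible graph and input sequences.*

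The proof is in Appendix B. For accuracy $\varepsilon$, take $n=O(\log(1/\varepsilon))$ and $\delta=e^{-n}$. The number of experiments, the running time and $1/\delta$ are then polynomial in $1/\varepsilon$. The guarantee extends to a GGNN student, however it was trained.

**Corollary 1.** *In the weighted setting, let $\Phi,\Psi\in\mathcal N$ differ by at most $\delta$ on $\mathcal P_n$, and put $\varepsilon=2c(\delta+e^{-n})^\alpha$. Then they differ by at most $\varepsilon$ on every scenario. For any plant producing admissible graphs and inputs, with the controllers starting at rest, each closed-loop trajectory under $\Phi$ is a closed-loop trajectory under $\Psi$ with an actuator disturbance bounded by $\varepsilon$.*

*Proof.* The responses of $\Phi$ are valid data for both networks, so (4) applies twice with the same $\widehat\Phi$. For the second claim, run $\Psi$ on the graphs and inputs generated under $\Phi$, and take the difference of the outputs as the disturbance. ∎

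Thus any property that the expert guarantees under such disturbances, for example collision avoidance, passes to the student at every team size.

Stability enters the proof of Theorem 1 only through the next lemma, proved in Appendix A. Put $\mu=\lambda^{-1/2}$ and $\Omega_r=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<r\}$.

**Lemma 1.** *There are constants $r\in(0,1)$ and $c$ such that every $\Phi\in\mathcal N$ satisfies the following.*

*(a) Under Assumption 1, for every scenario, $z\mapsto\Phi(z\omega)$ extends holomorphically to $\Omega_r$, with modulus at most $c$.*

*(b) In the weighted setting, there are real numbers $c_\tau$, independent of the scenario, with*
$$\sum_\tau|c_\tau|\,r^{d(\tau)}\mu^{\ell(\tau)}\le c,\qquad \Phi(z\omega)=\sum_\tau c_\tau z^{d(\tau)}m_\tau(\omega)\quad(0\le z\le r).\tag{5}$$

Part (b) describes weakly coupled teams by coefficients that small teams reveal. Part (a) carries this information to full coupling, where the series need not converge.

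**Remark 1.** A fixed tree polynomial also satisfies Lemma 1, with a larger $c$, so it can serve as the expert. This includes control laws that are linear in the input features and their Laplacian.

**Remark 2.** If $\mathcal A_\delta\le\bar a<1$ in every layer, Theorem 1 also holds with one step of communication delay per hop. In Appendix A, replace $\mathsf S$ by $\mathsf{SD}$ in the filters. For signals, $J$ is then block triangular with diagonal blocks of norm at most $\bar a$, which bounds $(I-J)^{-1}$, and contraction layer by layer gives uniqueness. For trees, $J$ is unchanged, and the filter bounds gain a factor $\mu^K$.

## IV. TRANSFER FROM SUB-TEAMS

Probes require adjustable link weights. We now use only experiments obtained by removing agents from the deployed team, which also covers unweighted proximity graphs.

**Assumption 2.** The graphs are undirected, and each agent has at most $\Delta\ge1$ neighbors at each time. The entry $S_{ij}$ vanishes unless $i=j$ or $i,j$ are neighbors, and it depends only on the links incident to $i$ or $j$. The supports of all induced subgraphs belong to $\mathcal S$.

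After rescaling, adjacency matrices, Laplacians and normalized Laplacians all have this form.

Fix $n$. For a set of agents $U\ni o$, let $\omega|U$ be the last $n$ steps of $\omega$ run on $U$ alone, from rest. It has the same inputs, the induced graphs, and supports recomputed from those graphs. Let $\Delta_n\ge1$ bound the number of distinct agents that any agent meets during these steps. One can always take $\Delta_n=n\Delta$, and $\Delta_n=\Delta$ for a fixed graph.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $c,\alpha>0$, depending also on $\Delta$, with the following property. For every $n\ge1$, graph sequence and marked agent, there are real numbers $\beta_U$ such that, for all $\Phi\in\mathcal N$ and all admissible inputs,*
$$\Big|\Phi(\omega)-\sum_{U\ni o,\ |U|\le n}\beta_U\,\Phi(\omega|U)\Big|\le ce^{-\alpha n},\qquad \sum_U|\beta_U|\le(2\Delta_n^2)^n .\tag{6}$$
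*In particular, two networks of $\mathcal N$ that differ by at most $\delta$ on these sub-teams differ by at most $(2\Delta_n^2)^n\delta+2ce^{-\alpha n}$ on $\omega$.*

The proof is in Appendix C. Truncating the past by (2) alone retains every agent within $\Theta(\log(1/\varepsilon))$ hops, and there may be polynomially many in $1/\varepsilon$. Formula (6) uses only $O(\log(1/\varepsilon))$ agents at a time.

## V. LIMITS OF TRANSFER

We return to the weighted setting. Let $\mathcal N_0$ consist of the GGNNs with $G=K=1$, at most three layers, filter norms at most 2, $b_y=0$, and $\mathcal A_\delta\le1/2$ in every layer. It contains the zero network, and Theorem 1 applies to it.

**Theorem 3.** *(a) For every large $n$, some $\Phi\in\mathcal N_0$ satisfies $|\Phi|\le e^{-n^2}$ on all scenarios with at most $n$ agents, and $|\Phi|\ge n^{-cn}$ on a scenario with at most $2n+1$ agents. Here $c$ is absolute.*

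*(b) Let $m\ge2$ be a power of two. For any set of fewer than $m$ scenarios, some $\Phi\in\mathcal N_0$ vanishes on all of them and has $\sup|\Phi|\ge m^{-5}/2$.*

The proof is in Appendix D. By (a), if the training error is a fixed power of $\varepsilon$, then accuracy $\varepsilon$ requires teams of $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ agents. By (b), it also requires $\varepsilon^{-\Omega(1)}$ recorded outputs.

The threshold 1 in the condition of [4] is also the threshold for transfer.

**Theorem 4.** *Let $\bar a>1$, $n\ge1$, $\delta>0$, and put $s=\sqrt{1-1/\bar a}$. There is a three-layer GGNN with $G=K=1$, filter norms at most $2\bar a$ and $\mathcal A_\delta\le\bar a$ in every layer, together with a locally exponentially stable rest state from which:*

- *on every team of at most $n$ agents, for all admissible graph and input sequences, the outputs stay within $\delta$ of $-s$ forever;*
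- *on a fixed star of $2n+2$ agents with constant inputs, the output of the center eventually exceeds $s$.*

The proof is in Appendix E. This network imitates the constant expert $-s$ arbitrarily well on small teams, yet its error $2s$ on a larger team depends neither on $n$ nor on $\delta$. We make no claim about $\bar a=1$.

## VI. CONCLUSIONS

For norm-bounded GGNNs on graphs of bounded weighted degree, uniform exponential δISS turns accurate imitation on teams of logarithmic size into accurate imitation on all teams. Relaxing the known stability condition beyond its threshold destroys this property.

The constants come from analytic continuation in a thin domain and are very poor, so they do not account numerically for the transfer from 15 to 50 agents in [4]. The expert must also be a stable GGNN or otherwise satisfy Lemma 1, which a nonsmooth expert need not do. Better exponents, guarantees for passively collected data, and the remaining $\log\log$ gap are open.

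## APPENDIX

### A. Proof of Lemma 1

Let $\mathfrak B$ be a commutative complex Banach algebra with $\|1\|=1$ and elements $u_1,\dots,u_G$ of norm at most 1. Let $\mathsf S,\mathsf D$ be linear operators on $\mathfrak B$ of norms at most 1 and $\mu$, respectively. Give $\mathfrak B^F$ the maximum norm. We solve
$$x=f(\mathsf Dx,z\mathsf S,zu)\tag{7}$$
near a known solution $(x^\circ,z_0)$ in two cases.

*Signals.* Fix a scenario $\omega$. Let $\mathfrak B$ be the algebra of bounded functions of the agent and of $t\le0$, with the supremum norm. Put $(\mathsf DX)(t)=X(t-1)$ and $(\mathsf SX)(t)=S(t)X(t)$. Take any $z_0\in[0,1]$, and let $x^\circ$ be the trajectory of $z_0\omega$.

*Trees.* Let $\mathfrak B$ consist of the formal sums $\sum b_\tau\tau$ with finite norm $\sum|b_\tau|\mu^{\ell(\tau)}$. Trees are multiplied by identifying their roots. The norm is submultiplicative because $\ell(\tau\tau')\le\ell(\tau)+\ell(\tau')$. The element $u_g$ is a single vertex with the mark $(g,0)$.

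The operator $\mathsf D$ adds 1 to every age, which increases $\ell$ by at most 1. The operator $\mathsf W$ attaches a new root by an edge of age 0, which preserves $\ell$. Put $\mathsf SX=\mathsf WX$ or $\mathsf SX=\frac12((\mathsf W1)X-\mathsf WX)$, according to the support. Take $z_0=0$ and $x^\circ=x^*1$.

*Step 1: holomorphy.* Both $\tanh$ and $\sigma$ have modulus at most 1 on $|\operatorname{Im}z|\le\pi/4$. Their $k$th Taylor coefficients at real points are therefore at most $(4/\pi)^k$ in modulus. At $(x^\circ,z_0)$, every argument of an activation is a real signal or a real constant. We define the activations nearby by these Taylor series. A perturbation $h$ of the argument with $\|h\|\le1/2$ then changes the value by at most $4\|h\|$.

For $|z|\le2$, each filter has operator norm at most $2^KR$ and is Lipschitz in $z$ with constant $K2^KR$. At the base point, the gates have norm at most 1 and the terms they multiply have norm at most $R$. Passing through at most $M$ layers, we obtain a constant $\rho\in(0,1]$ such that
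$$\Gamma(\xi,\zeta)=f\big(\mathsf D(x^\circ+\xi),(z_0+\zeta)\mathsf S,(z_0+\zeta)u\big)-x^\circ$$
is holomorphic and bounded by 1 for $\|\xi\|,|\zeta|<\rho$. Also $\Gamma(0,0)=0$. None of these bounds involves $N$ or $F$.

*Step 2: inversion.* Let $J=\partial_\xi\Gamma(0,0)$. For signals, $(J^k\xi)(t)$ is the derivative of the $k$-step transition map along $x^\circ$, applied to $\xi(t-k)$. Since $x^\circ$ lies in the open cube, differentiating (2) gives $\|J^k\|\le C\lambda^k$. This is a bound on absolute row sums, so it holds for complex signals too.

For trees, $J^k=J_0^k\mathsf D^k$, where $J_0$ is the Jacobian of an isolated agent at $x^*$. Hence $\|J^k\|\le C\lambda^k\mu^k$. In both cases,
$$\|(I-J)^{-1}\|\le C/(1-\sqrt\lambda).$$

For $\|\xi\|,|\zeta|\le\rho/2$, Cauchy's estimates give $\|\partial_\xi\Gamma-J\|\le c(\|\xi\|+|\zeta|)$ and $\|\Gamma(0,\zeta)\|\le c|\zeta|$. Thus there are positive constants $\rho',r<\rho/2$ such that, for $|\zeta|\le r$,
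$$\xi\mapsto(I-J)^{-1}\big(\Gamma(\xi,\zeta)-J\xi\big)$$
is a $\frac12$-contraction of the ball $\|\xi\|\le\rho'$ into itself. Its iterates from 0 converge uniformly to a solution of $\xi=\Gamma(\xi,\zeta)$. The resulting solution of (7) is holomorphic in $\zeta$ and real for real $\zeta$. Its output has norm at most $2^{K+1}R+R$.

*Step 3: identification.* For signals and $z\in[0,1]$, a real solution of (7) has entries in $(-1,1)$, so it is the trajectory of $z\omega$. We have therefore extended $\Phi(z\omega)$ to the disc of radius $r$ about every $z_0\in[0,1]$. Two overlapping discs share a subinterval of $[0,1]$, so the extensions agree. This proves (a).

For trees, write the output at $z=r$ as $\sum c_\tau r^{d(\tau)}\tau$. Its norm bound is the first part of (5). Given a scenario $\omega'$, evaluate (3) at every agent and time. This defines a contractive unital homomorphism from the tree algebra to the signal algebra, which respects $\mathsf D$, $\mathsf S$ and $u$. It maps our solution to a real solution for $r\omega'$, hence to the trajectory of $r\omega'$. Taking $\omega'=(z/r)\omega$ proves (b). ∎

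### B. Proof of Theorem 1

We use a version of the continuation device in [16].

**Lemma 2.** *For each $r\in(0,1)$ there are $\theta\in(0,1)$ and $\gamma_{k,j}\in[0,1]$ such that every holomorphic $h$ on $\Omega_r$ with $|h|\le1$, whose Taylor coefficients at 0 are $h_j$, satisfies*
$$\Big|h(1)-\sum_{j\le k}\gamma_{k,j}h_j\Big|\le\frac{\theta^{k+1}}{1-\theta}.$$

*Proof.* Put $\kappa=1-e^{-1-2/r}$ and $\phi(\zeta)=-\frac r2\log(1-\kappa\zeta)$. On the unit disc, $-r/2<\operatorname{Re}\phi<1+r/2$ and $|\operatorname{Im}\phi|<\pi r/4$, so $\phi$ takes values in $\Omega_r$. Moreover, $\phi(0)=0$ and $\phi(\theta)=1$ for $\theta=(1-e^{-2/r})/\kappa<1$.

The Taylor coefficients of $h\circ\phi$ have modulus at most 1. Truncate this series at degree $k$ and evaluate it at $\theta$. This gives the estimate, with $\gamma_{k,j}$ the value at $\theta$ of the degree-$k$ Taylor polynomial of $\phi^j$. Since $\phi$ has nonnegative coefficients, $0\le\gamma_{k,j}\le\phi(\theta)^j=1$. ∎

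*Step 1: counting.* Encode a vertex recursively by listing the ages from its birth to its birth plus its lag, with a separator between consecutive ages. At each age, write the features of its marks in increasing order, then the bracketed words of the children attached at that age, in any order.

The word of the root determines $\tau$. It uses $G+3$ letters and has length at most $2(d(\tau)+\ell(\tau))$. Automorphisms act freely on the orderings of children, and two orderings give the same word exactly when an automorphism relates them. Hence $\tau$ has $\pi(\tau)=\prod n_{v,a}!\,/\,|\operatorname{Aut}\tau|$ words, and
$$\sum_{d(\tau)+\ell(\tau)\le s}\pi(\tau)\le(G+4)^{2s}.\tag{8}$$
In particular, $|\mathcal P_n|\le(G+4)^{2n}2^n(n+1)^2\le(3G+12)^{2n}$.

*Step 2: approximation.* By (5), the $j$th Taylor coefficient of $\Phi(z\omega)$ is $\sum_{d(\tau)=j}c_\tau m_\tau(\omega)$. Choose an integer $b_1\ge1$ with $r^{-1}\mu^{-b_1}\le\theta$. For $k\ge1$, let $\mathcal T_k$ be the set of trees with $d\le k$ and $\ell\le b_1k$. The remaining trees with $d\le k$ satisfy $\sum|c_\tau|\le cr^{-k}\mu^{-b_1k}\le c\theta^k$. Lemmas 1(a) and 2 now give
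$$\sup_\omega\Big|\Phi(\omega)-\sum_{\tau\in\mathcal T_k}\gamma_{k,d(\tau)}c_\tau m_\tau(\omega)\Big|\le c\theta^k.\tag{9}$$

*Step 3: isolating a coefficient.* Fix $\tau\in\mathcal T_k$, write $d=d(\tau)$, and put
$$E(\eta)=\sum_I(-1)^{d-|I|}\Phi\big(\omega(\tau,I,\eta)\big).$$
By (5), $E(\eta)=\sum_jE_j\eta^j$ on $[0,r]$, with $\sum_j|E_j|r^j\le2^dc$.

To compute $E_d$, give the factors separate amplitudes $s_1,\dots,s_d$. If $d(\tau')=d$, then $m_{\tau'}$ is a homogeneous polynomial of degree $d$ in these amplitudes. The alternating sum over $I$ extracts its coefficient of $s_1\cdots s_d$.

A map $\varphi$ in (3) contributes to this coefficient only if it sends the edges of $\tau'$ bijectively onto those of $\tau$, preserving ages. It is then surjective on vertices. The two trees have equally many vertices, so $\varphi$ is a rooted isomorphism. It must also preserve the marks with their multiplicities. Therefore only $\tau'=\tau$ contributes, and $E_d=\nu_\tau c_\tau$, where
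$$\nu_\tau=|\operatorname{Aut}\tau|\prod_{v,a}(2n_{v,a})^{-n_{v,a}}\prod_i\frac{k_i!}{k_i^{k_i}}\ \ge\ \frac{(2e)^{-d}}{\pi(\tau)}.\tag{10}$$
Here the $k_i$ are the multiplicities of the distinct marks at each vertex, and the inequality uses $j!\ge(j/e)^j$.

*Step 4: interpolation.* Fix an integer $q\ge22/r$ and put $\Lambda=4eq(G+4)^{2(1+b_1)}$. Choose an integer $b_2>1+b_1$ with $2^{-b_2}\Lambda\le\theta$. Let $p=b_2k$, and suppose $qp\le n$.

The data on $\mathcal P_n$ give $E$ to within $2^d\delta$ at the nodes $\eta=j/(qp)$, $0\le j\le p$. At these nodes, $E$ differs from its Taylor polynomial of degree $p$ by at most $2^dc\,22^{-p}$. Interpolate the measured values by a polynomial of degree at most $p$. Define $\hat c_\tau$ as its coefficient of $\eta^d$ divided by $\nu_\tau$.

In the variable $\zeta=q\eta$, the Lagrange polynomials are $\prod_{i\ne j}(p\zeta-i)/(j-i)$. The absolute values of all their coefficients sum to at most
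$$\sum_{j=0}^p\frac{(2p)^p}{j!\,(p-j)!}=\frac{(4p)^p}{p!}\le11^p.$$
With (10), this yields
$$|\hat c_\tau-c_\tau|\le\pi(\tau)(4eq)^k\,2^{-p}(22^p\delta+c).$$
Set $\widehat\Phi=\sum_{\tau\in\mathcal T_k}\gamma_{k,d(\tau)}\hat c_\tau m_\tau$. By (8), (9) and the choice of $b_2$,
$$\sup_\omega|\widehat\Phi-\Phi|\le\theta^k(c+22^{p}\delta).$$

*Step 5: choice of $k$.* Let $\delta'=\delta+e^{-n}$ and $k=\lfloor\log(1/\delta')/(qb_2)\rfloor$. If $k\ge1$, then $qp\le n$ and $22^p\delta\le e^{qp}\delta'\le1$. This gives (4) with $\alpha=\log(1/\theta)/(qb_2)$. If $k<1$, then $\delta'>e^{-qb_2}$, and $\widehat\Phi=0$ satisfies (4) because $|\Phi|\le c$.

The construction is linear in the data. Enumerating the words and performing the interpolations takes $e^{O(n)}$ operations. ∎

### C. Proof of Theorem 2

By (2), we may discard all but the last $n$ steps of $\omega$, at a cost of $2RC\lambda^n$. The response is then a real-analytic function of finitely many entries of $S(t)$ and $u(t)$. Let $H_j$ be its homogeneous Taylor term of degree $j$ at zero.

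Represent a sub-team by extending its support matrices by zeros, which does not change the response. Lemmas 1(a) and 2 show that $P_k=\sum_{j\le k}\gamma_{k,j}H_j$ satisfies
$$|\Phi(\omega|U)-P_k(\omega|U)|\le c\theta^k\qquad\text{for every }U\ni o.$$
By Assumption 2, each support entry of $\omega|U$ depends on the presence of at most $2\Delta$ agents. Each monomial of $P_k$ thus depends on the presence of at most $2\Delta k$ agents.

Put each agent other than $o$ in $U$ independently with probability $z$. Define $g(z)=\mathbb E\,\Phi(\omega|U)$ and $g_k(z)=\mathbb E\,P_k(\omega|U)$. Then $g_k$ is a polynomial of degree at most $2\Delta k$, and $|g-g_k|\le c\theta^k$ on $[0,1]$.

Bernstein's inequality [21] states that a polynomial of degree $j$ bounded by 1 on $[0,1]$ is bounded by $\varrho^j$ inside the ellipse with foci $0,1$ and sum of semi-axes $\varrho/2$, for $\varrho>1$. Choose $\varrho^{2\Delta}=\theta^{-1/2}$. In this ellipse, the series $g_0+\sum_k(g_{k+1}-g_k)$ converges uniformly and is bounded by a constant. Its sum is the polynomial $g$. Lemma 2, with a new radius, gives $\gamma'_j\in[0,1]$ and a constant $\theta'<1$ such that
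$$\Big|\Phi(\omega)-\sum_{j<n}\gamma'_j\,\frac{g^{(j)}(0)}{j!}\Big|\le c\,\theta'^{\,n}.\tag{11}$$

Expanding the expectation gives
$$\frac{g^{(j)}(0)}{j!}=\sum_{V\ni o,\ |V|=j+1}\ \ \sum_{o\in U\subseteq V}(-1)^{|V\setminus U|}\Phi(\omega|U).$$
Suppose $V$ is disconnected in the union of the $n$ graphs. An agent of $V$ outside the component of $o$ affects none of the responses in the inner sum, so that sum vanishes.

At most $\Delta_n^{2j}$ sets $V$ are connected, since each is the vertex set of a walk of length $2j$ from $o$. Keep only these sets in (11) and collect terms. The resulting coefficients depend on neither the network nor the inputs, and
$$\sum_U|\beta_U|\le\sum_{j<n}(2\Delta_n^2)^j\le(2\Delta_n^2)^n. \qquad ∎$$

### D. Proof of Theorem 3

A *unit* is a function $\tanh(\langle h,s\rangle+b)$ with $\|h\|_1\le1$. A layer with $A=0$ and both gates equal to $1/2$ implements any finite family of units, with $\|B\|\le2$ and $\mathcal A_\delta=0$. The next lemma uses the standard idea of differentiating an activation with respect to its weight [20].

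**Lemma 3.** *Let $p>k\ge1$ and $\Gamma_k=(11p^2)^{k+1}$. On $[-1,1]^k$, the function $s_1\cdots s_k/\Gamma_k$ is within $2^{-p}$ of a finite combination of units whose coefficients have absolute sum at most 1.*

*Proof.* Let $j\in\{k,k+1\}$ be odd, and put $s_{k+1}=1$. Markov's inequality [21] gives $|P^{(j)}(0)|\le p^{2j}\max_{[-1,1]}|P|$ for $\deg P\le p$. By finite-dimensional duality, $P^{(j)}(0)=\sum_i\beta_iP(a_i)$ for all such $P$, with finitely many $a_i\in[-1,1]$ and $\sum|\beta_i|\le p^{2j}$.

For $t\in[-1,1]$, the function $a\mapsto\tanh(at/4)$ is bounded by 1 on the complex disc $|a|\le\pi$. On $[-1,1]$ it is therefore within $2^{-p}$ of its Taylor polynomial of degree $p$. Its $j$th derivative at 0 is $(t/4)^j$ times a nonzero integer, a signed tangent number. Hence $t^j$ is approximated by a fixed combination of the $\tanh(a_it/4)$, with absolute coefficient sum at most $(4p^2)^j$ and error at most $(4p^2)^j2^{-p}$.

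Finally, for uniform random signs $\epsilon_i$,
$$s_1\cdots s_j=\frac{j^j}{j!}\,\mathbb E\big[\epsilon_1\cdots\epsilon_j(\langle\epsilon,s\rangle/j)^j\big].$$
Since $j^j/j!\le e^j$ and $(4ep^2)^j\le\Gamma_k$, the claim follows. ∎

*The first layer.* Let $m=2^L$. Start with a constant neuron $\chi_\emptyset=\tanh1$. For each binary word $a$ of length less than $L$, add two neurons and define two linear combinations of them:
$$x_{a\pm}(t)=\tanh\big(\tfrac12\sigma(\pm u(t))\chi_a(t-1)\big),\qquad \chi_{a0}=\frac{x_{a+}+x_{a-}}2,\qquad \chi_{a1}=\frac{x_{a+}-x_{a-}}2 .$$
This is a layer of the form (1) without communication. It has $\|A\|=1/2$ and $\hat A=\tilde A=0$, so $\mathcal A_\delta\le1/2$.

Suppose $\chi_a(t-1)=\epsilon\rho_a$ with $\epsilon=\pm1$ and $0<\rho_a\le1$, and let $u(t)=\pm1$. Since $\tanh$ is odd, $\chi_{a0}(t)=\epsilon\rho_{a0}$ and $\chi_{a1}(t)=\epsilon u(t)\rho_{a1}$, with amplitudes depending only on $\rho_a$. The mean value theorem gives
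$$\rho_{a0}\ge\rho_{a1}\ge\tfrac14\tanh(\tfrac12)\operatorname{sech}^2(\tfrac12)\,\rho_a\ge\rho_a/16.$$
Thus, when the last $L$ inputs of an agent are signs, the $m$ features $\chi_a$ with $|a|=L$ are the $m$ Walsh functions of these signs, multiplied by constants $\rho_a\ge m^{-4}/2$. Write $\chi(i)$ for the vector of these features at agent $i$.

*Part (b).* Use the output $\langle\vartheta,\chi\rangle$. Fewer than $m$ scenarios impose fewer than $m$ linear equations, so some $\vartheta$ with $\|\vartheta\|_1=1$ gives zero on all of them. By orthogonality, the mean square of the output over sign inputs is $\sum\vartheta_a^2\rho_a^2\ge m^{-9}/4$.

*Part (a).* Choose $n<m\le2n$ and $p=2m^2$. By Lemma 3, a second layer provides combinations $Z_{ab}$ of its neurons, with absolute coefficient sum at most 1, that are within $2^{-p}$ of $\chi_a\chi_b/\Gamma_2$. The matrix with entries $(SZ_{ab})_o$ is then entrywise within $2^{-p}$ of
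$$Q=\frac1{\Gamma_2}\sum_iS_{oi}\,\chi(i)\chi(i)^{\mathsf T}.$$
Both matrices have entries in $[-1,1]$. In a third layer, apply Lemma 3 to each of the $m!$ products in the determinant of $((SZ_{ab})_o)$. Take their signed average as the output. The network belongs to $\mathcal N_0$, and
$$\Big|\Phi(\omega)-\frac{\det Q}{m!\,\Gamma_m}\Big|\le(m+1)2^{-p}.\tag{12}$$
With at most $n$ agents, $\operatorname{rank}Q\le n<m$. Hence $|\Phi|\le e^{-n^2}$ for large $n$.

Now take a star centered at $o$ with $m$ leaves and link weights $1/m$. Give the leaves all $m$ sign histories, and give the center the input $+1$. Put $D=\operatorname{diag}(\rho_a)$. By orthogonality, $\Gamma_2Q=D^2$ for the adjacency support, and $\Gamma_2Q=\frac12D(\mathbf 1\mathbf 1^{\mathsf T}-I)D$ for the Laplacian. In both cases,
$$\frac{|\det Q|}{m!\,\Gamma_m}\ge\frac{(8m^8\Gamma_2)^{-m}}{m!\,\Gamma_m}=m^{-O(m)}.$$
This dominates the error in (12) for large $n$. ∎

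### E. Proof of Theorem 4

The first layer computes $\psi(u)=(\tanh(u/k))_{k=1}^{2n+1}$. These functions are linearly independent, by a Vandermonde argument on their odd Taylor coefficients. On teams of at most $n$ agents, every vector $(S\psi(u))_i$ lies in
$$Z=\Big\{\sum_{j=1}^nh_j\psi(u_j):\ \|h\|_1\le1,\ |u_j|\le1\Big\}.$$
This set is compact and contains 0. It has measure zero in $\mathbb R^{2n+1}$, being a smooth image of a subset of $\mathbb R^{2n}$.

Consider a star whose center $o$ has input 0 and whose $2n+1$ leaves have linearly independent vectors $\psi(u_j)$. As the link weights vary, $(S\psi(u))_o$ fills a set with nonempty interior. Fix positive weights for which it equals some $e^*\notin Z$.

Letting $p\to\infty$ in Lemma 3 shows that combinations of units approximate every polynomial on the cube, hence every continuous function. Some finite combination $g$ is therefore negative on $Z$ and positive at $e^*$. The second layer computes its units on $S\psi(u)$. The third layer, which is also the output, is the single neuron
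$$x(t)=\tanh\big(\bar a\,x(t-1)+b+\kappa\,g(S\psi(u(t)))\big),\qquad b=\bar as-\operatorname{artanh}s.$$
With both gates equal to $1/2$, it has $\|A\|=2\bar a$ and $\mathcal A_\delta=\bar a$. For small $\kappa>0$, also $\|B\|\le2$.

For a constant drive $\kappa g=v$, the equilibria solve
$$h(x):=\operatorname{artanh}x-\bar ax-b=v.$$
The function $h$ increases from $-\infty$ to 0 on $(-1,-s]$, decreases on $[-s,s]$, and increases to $+\infty$ on $[s,1)$. For $v<0$ there is thus a unique equilibrium $x_v<-s$. It is locally exponentially stable because $\bar a(1-x_v^2)<1$, and $x_v\to-s$ as $v\to0$. Take $x_{\kappa g(0)}$ as the rest state.

Let $v_0=\kappa\min_Zg$. The update is increasing in both the state and the drive, so $[x_{v_0},-s]$ is invariant under all drives in $[v_0,0]$. This interval contains the rest state, and its length is at most $\delta$ for small $\kappa$. This proves the first claim.

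On the star, the center has the constant drive $\kappa g(e^*)>0$. Its only equilibrium then exceeds $s$, and the monotone iteration converges to it. ∎
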